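\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathfrak{O}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Ram}{\mathrm{Ram}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\seq}[1]{\langle #1\rangle}

\begin{document}
\title[Set systems: optimal bounds for continuous deformations]{Set systems: optimal ordinal bounds for continuous nondeterministic deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The order type of a set system measures how long a learner can be forced to revise hypotheses drawn from the system. Akama proved that monotone continuous functions preserve the existence of the order type. For systems of finite order type and functions with at most $n$ nondeterministic branches, he bounded the order type of the image by a Ramsey number. We obtain optimal bounds for transfinite order types.
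(1) For every $n$ and every infinite $\alpha$, we give a closed formula for the leading exponent of the largest order type of an image of a system of order type at most $\alpha$.
(2) For every $n$ and every limit ordinal $\lambda$, we determine exactly the least strict bound for the images of the systems of order type less than $\lambda$.
(3) If the finite branching is not uniformly bounded, the largest order type obtainable from an infinite $\alpha$ is exactly $\omega^{\alpha+1}+1$.
\end{abstract}
\maketitle

\section{Introduction}

A set system $\M\subseteq P(T)$ can be read as the stock of hypotheses of a learner who is shown elements of $T$ one at a time. Akama~\cite{A1} defined the \emph{order type} $\dim\M$ as the rank of the tree of plays in which each new element refutes the current hypothesis. It is an ordinal exactly when $\M$ has finite elasticity in the sense of Wright and Motoki-Shinohara-Wright~\cite{W,MSW}.

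A monotone continuous function $\op_R$ on $P(T)$ is described by a finitely branching relation $R$: an element $x$ belongs to $\op_R(M)$ if $M$ includes one of the finite sets $v$ with $R(x,v)$. The main result of \cite{A1} is that $\op_R$ preserves finite elasticity, together with the estimate
\begin{equation}\label{eq:akama}
 \dim\op_R[\M]+1<\Ram(\dim\M+2;n).
\end{equation}
Here $n$ bounds the number of sets $v$ for each $x$, and $\Ram(\,\cdot\,;n)$ is the diagonal Ramsey number for $n$ colors. For $n\ge2$, the estimate requires $\dim\M$ to be finite. The sequel \cite{A2} proposes to treat infinite order types by extending Ramsey numbers.

Infinite order types appear at once in examples. The upper-closed subsets of two disjoint copies of $\omega$ form a system of order type $\omega\cdot2$. The function that sends a pair $(L,M)$ of upper-closed sets to $\{(x,y)\;;\;x\in L\text{ or }y\in M\}$ has two branches, and its image has order type $\omega^2$.

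Write $\Phi_n(\alpha)$ for the largest order type of an image of a system of order type at most $\alpha$, under a function with at most $n$ branches. We study three questions.

\begin{question}\label{q1}
How large is $\Phi_n(\alpha)$ for an infinite ordinal $\alpha$?
\end{question}
\begin{question}\label{q2}
Given a limit ordinal $\lambda$, for which $\gamma$ does $\dim\M<\lambda$ imply $\dim\op_R[\M]<\gamma$ for all $R$ with at most $n$ branches?
\end{question}
\begin{question}\label{q3}
What is the best bound valid for all monotone continuous functions?
\end{question}

To answer Question~\ref{q1}, write $\alpha=\omega^{a_1}+\cdots+\omega^{a_p}+k$ with $a_1\ge\cdots\ge a_p\ge1$ and $k<\omega$. Let $\oplus$ and $\otimes$ be the natural sum and product, and let $a^-$ be $a$ with the last power of $\omega$ in its Cantor normal form removed. Put
\begin{equation}\label{eq:e}
 e_n(\alpha):=\max_{1\le j\le\min(p,n)}\Bigl(a_1\oplus\cdots\oplus a_j\oplus\bigl(a_j^-\otimes(n-j)\bigr)\Bigr).
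\end{equation}
Theorem~\ref{thm:exponent} states that
\[
 \omega^{e_n(\alpha)}\le\Phi_n(\alpha)<\omega^{e_n(\alpha)+1}.
\]
Thus $\Phi_n(\alpha)$ is determined up to a finite factor. With two branches, for instance, no order type below $\omega^2$ produces $\omega^3$, whereas $\omega^2$ produces $\omega^3$ but not $\omega^4$.

Question~\ref{q2} has an exact answer (Theorem~\ref{thm:criterion}). The implication holds if and only if $\lambda\le\mu_n(\gamma)$, where $\mu_n(\gamma)$ is a minimum over finitely many colorings of the Cantor normal form of $\gamma$. For $\lambda=\omega^a\cdot k$, the least such $\gamma$ is
\[
 \omega^{(a\otimes k)\oplus(a^-\otimes(n-k))}\quad(k\le n),\qquad
 \omega^{a\otimes n}\cdot W_n(k-n+1)\quad(k\ge n).
\]
Here $W_n$ is the finite Ramsey function for sets on which the color of a pair depends only on its larger element.

The answer to Question~\ref{q3} is $\omega^\alpha+1$ for $0<\alpha<\omega$, and $\omega^{\alpha+1}+1$ for infinite $\alpha$ (Theorem~\ref{thm:fin}).

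The closest earlier work is the following.
\begin{itemize}
\item Causey-Doebele~\cite[Theorems~1.2 and~1.3]{CD} canonized the finite colorings of pairs in trees of rank $\omega^E$, and computed the ranks of homogeneous subtrees. Related bounds for unions of well-founded relations are due to Delhomm\'e~\cite{D} and Blass-Gurevich~\cite{BG}. Substituting the results of \cite{CD} for Ramsey's theorem in Akama's argument gives $\dim\op_R[\M]<\omega^{(a_1\otimes n)+1}$. Our exponent $e_n(\alpha)$ is strictly smaller than $a_1\otimes n$ whenever $\alpha<\omega^{a_1}\cdot n$. It is $n+1$ instead of $2n$ for $\alpha=\omega^2$, and $\omega$ instead of $\omega\cdot n$ for $\alpha=\omega^\omega$. We take the canonical colorings from \cite{CD}. Our new step is to show that, up to a finite summand, the order type needed to realize such a coloring is that of a subset on which each color depends only on the larger element.

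\item For finite order types, Fabia\'nski-Pilipczuk-Siebertz-Toru\'nczyk~\cite[Lemma~5]{FPST} showed that a disjunction of instances of a single relation admits a better bound than a Ramsey number. Proposition~\ref{prop:finite} records the corresponding bound $\Phi_n(d)\le1+n+\cdots+n^d$, for which we claim no novelty.

\item Goubault-Larrecq and Laboureix~\cite[Proposition~4.5]{GL} bounded the stature of a Noetherian space exponentially in its sobrification rank. The upper bound in Theorem~\ref{thm:fin} is of the same kind.
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:dual} expresses the order type through the dual set system. Section~\ref{sec:fin} answers Question~\ref{q3}. Section~\ref{sec:col} studies canonical colorings, and Section~\ref{sec:main} uses them to answer Questions~\ref{q1} and~\ref{q2}.

\section{Preliminaries}\label{sec:pre}

Throughout, $n$ is a positive integer and $[n]:=\{1,\ldots,n\}$. An ordinal is identified with the set of smaller ordinals, and $\sup\emptyset=0$.

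\subsection{Ordinals and trees}

Every ordinal $a$ is uniquely a sum $\omega^{\varepsilon_1}+\cdots+\omega^{\varepsilon_l}$ with $l\ge0$ and $\varepsilon_1\ge\cdots\ge\varepsilon_l$. We call the summands the \emph{terms} of $a$. For $a>0$, let $a^-$ be the sum of all terms but the last.

The natural sum $a\oplus b$ is obtained by merging the two lists of terms. It is strictly increasing in each argument, and the ordinals below a power of $\omega$ are closed under it. For $k<\omega$, the natural sum of $k$ copies of $a$ is $a\otimes k$.

If $\omega^\varepsilon$ is the last term of $a$, then the ordinals in $[a^-,a)$ are the $a^-\oplus\rho$ with $\rho<\omega^\varepsilon$. This gives the following.

\begin{fact}\label{fact:ord}
Let $a,b>0$.
\begin{enumerate}
\item If $b<a$ and the last term of $b$ is at least that of $a$, then $b\le a^-$.
\item If $b\le a$ and $b^-<a^-$, then $b\le a^-$.
\item A natural sum of $u\ge1$ ordinals less than $a$ is less than $a\oplus(a^-\otimes(u-1))$.
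\end{enumerate}
\end{fact}

A \emph{tree} is a nonempty set $F$ of finite sequences closed under initial segments. It is \emph{hereditary} if it is closed under all subsequences. For $s\in F$, put $F_s:=\{s'\;;\;ss'\in F\}$. The order type of a well-founded tree is $|F|:=\sup\{|F_{\seq{x}}|+1\;;\;\seq{x}\in F\}$. For other trees we put $|F|:=\infty$, which exceeds every ordinal. Let $\Dec(\gamma)$ be the tree of finite, strictly decreasing sequences in $\gamma$. The next facts are standard inductions.

\begin{fact}\label{fact:tree}
\begin{enumerate}
\item $|\Dec(\gamma)|=\gamma$.
\item If some map $F\to F'$ preserves proper extension, then $|F|\le|F'|$.
\item If $\beta+\gamma\le|F|<\infty$, then the tree $\{s\in F\;;\;|F_s|\ge\beta\}$ has order type at least $\gamma$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:shuffle}
Let $G,G_1,\ldots,G_q$ be well-founded trees. If every $s\in G$ can be partitioned into subsequences $s_1\in G_1,\ldots,s_q\in G_q$, then $|G|\le|G_1|\oplus\cdots\oplus|G_q|$.
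\end{lemma}
\begin{proof}
Assign to $s$ the maximum of $\bigoplus_i|(G_i)_{s_i}|$ over its finitely many such partitions. A partition of a proper extension of $s$ restricts to a partition of $s$ with a strictly larger sum. Hence the assigned ordinal decreases along $G$.
\end{proof}

\subsection{Finite elasticity and continuous functions}

We use the definitions of \cite{A1}. A \emph{production sequence} of $\M\subseteq P(T)$ is a sequence $\seq{(t_0,L_1),\ldots,(t_{m-1},L_m)}$ with $m\ge0$ such that
\[
 \{t_0,\ldots,t_{i-1}\}\subseteq L_i\in\M\quad(1\le i\le m),\qquad t_i\notin L_i\quad(1\le i<m).
\]
The order type of the tree of these sequences is $\dim\M$. If $\dim\M<\infty$, then $\M$ is a \emph{finitely elastic set system}, or \textsc{fess}.

For $R\subseteq X\times[T]^{<\omega}$, put
\[
 \op_R(M):=\{x\in X\;;\;\exists v\subseteq M.\ R(x,v)\},\qquad
 \op_R[\M]:=\{\op_R(M)\;;\;M\in\M\}.
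\]
The relation $R$ is \emph{finitely branching} if every set $\{v\;;\;R(x,v)\}$ is finite, and \emph{$n$-branching} if every such set has at most $n$ elements. The functions $\op_R$ with $R$ finitely branching are the monotone continuous functions on the full Cantor space $P(T)$ \cite[Lemma~1]{A2}. Continuity on $\M$ alone would not suffice for any bound, because every function on a system of singletons is monotone and continuous.

\begin{proposition}[Akama~\cite{A1}, extending Kanazawa~\cite{K}]\label{prop:fe}
If $\M$ is an \textsc{fess} and $R$ is finitely branching, then $\op_R[\M]$ is an \textsc{fess}.
\end{proposition}

\begin{definition}
Let $\Phi_n(\alpha)$ be the supremum of $\dim\op_R[\M]$ over all $\M$ with $\dim\M\le\alpha$ and all $n$-branching $R$. Define $\Phi_\fin(\alpha)$ likewise with finitely branching $R$. For a limit ordinal $\lambda$, let $\Psi_n(\lambda)$ be the least $\gamma$ such that $\dim\M<\lambda$ implies $\dim\op_R[\M]<\gamma$ for all $n$-branching $R$.
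\end{definition}

Theorem~\ref{thm:fin} will show that these are ordinals. The two suprema are then attained. Indeed, take examples $(\M_i,R_i)$ on pairwise disjoint ground sets. A production sequence of $\bigcup_i\M_i$ stays in the one system whose ground set contains $t_0$, so $\dim\bigcup_i\M_i=\sup_i\dim\M_i$. The image under $\bigcup_iR_i$ has order type at least $\dim\op_{R_i}[\M_i]$ for each $i$.

\section{Order types of set systems and their duals}\label{sec:dual}

Index a set system over $T$ as $\M=\{M_y\;;\;y\in Y\}$, with repetitions allowed. Its \emph{dual} is
\[
 \cS:=\{S_t\;;\;t\in T\},\qquad S_t:=\{y\in Y\;;\;t\in M_y\}.
\]
Conversely, every $\cS\subseteq P(Y)$ is the dual of the system $\M_\cS$ formed by the sets $M_y:=\{S\in\cS\;;\;y\in S\}$.

As in \cite{FPST}, a \emph{semi-ladder} is a sequence $\seq{(y_1,t_1),\ldots,(y_k,t_k)}$ such that $t_i\notin M_{y_i}$ for all $i$, and $t_i\in M_{y_j}$ for all $i<j$. For $Z\subseteq Y$, the semi-ladders with all $y_i\in Z$ form a hereditary tree. Let $h(Z)$ be its order type. Then $h$ is monotone, $\M$ is an \textsc{fess} if and only if $h(Y)<\infty$, and
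\[
 h(Z)=\sup\{h(Z\cap S)+1\;;\;S\in\cS,\ Z\not\subseteq S\}.
\]
To compute $\dim\M$ exactly we also use the rank
\[
 r(Z):=\sup_{y\in Z}\Bigl(\bigl(\sup\{r(Z\cap S)\;;\;y\notin S\in\cS\}\bigr)+1\Bigr).
\]
It is defined by recursion on $h(Z)$, and we put $r(Z)=\infty$ if $h(Z)=\infty$. Both displayed equations remain valid when the value is $\infty$.

\begin{lemma}\label{lem:rank}
Let $\M$ be an \textsc{fess} and let $Z,Z'\subseteq Y$.
\begin{enumerate}
\item $r$ is monotone, and $h(Z)\le r(Z)\le h(Z)+1$.
\item $\dim\M=\sup_{S\in\cS}r(S)$, and $\dim\M\le r(Y)\le\dim\M+1$. If $Y\notin\cS$, then $\dim\M\le h(Y)$.
\item $r(Z\cup Z')\le r(Z)\oplus r(Z')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion (1) follows from the two equations by induction on $h$.

For (2), consider a nonempty production sequence with last set $M_y$, and put $Z=\bigcap_iS_{t_i}$. Its immediate extensions are given by an element $t\notin M_y$ and a set $M_{y'}$ with $y'\in Z\cap S_t$. By induction, the tree above it has order type $\sup\{r(Z\cap S)\;;\;y\notin S\in\cS\}$. At the root every $t$ is allowed, which gives the formula for $\dim\M$. The inequalities follow from this formula and (1).

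For (3), we use induction on $h(Z\cup Z')$. Take $y\in Z\cup Z'$, say $y\in Z$, and put $\beta=\sup\{r(Z\cap S)\;;\;y\notin S\in\cS\}$. Whenever $y\notin S$, we have $r((Z\cup Z')\cap S)\le\beta\oplus r(Z')$. Since $\beta<r(Z)$, the successor of this bound is at most $r(Z)\oplus r(Z')$.
\end{proof}

Our transfinite lower bounds come from the next construction. Its functions are linear in the sense of \cite{A1}.

\begin{lemma}\label{lem:construct}
Let $\cS\subseteq P(\gamma)$. Suppose that, for each $x<\gamma$, the segment $[0,x)$ is a union of at most $n$ (finitely many, resp.) members of $\cS$. Put $\M=\M_\cS\cup\{\emptyset\}$, so that $\dim\M=\dim\M_\cS$. Then $\dim\op_R[\M]\ge\gamma$ for some $n$-branching (finitely branching, resp.) $R$. If $\gamma$ is a limit ordinal, then even $\dim\op_R[\M]\ge\gamma+1$.
\end{lemma}
\begin{proof}
Let $R$ consist of $(\gamma,\emptyset)$ and the pairs $(x,\{S\})$ with $S$ in a chosen cover of $[0,x)$. Then $\op_R(M_y)=L_y:=\{x\;;\;y<x\le\gamma\}$ and $\op_R(\emptyset)=\{\gamma\}$. Every sequence $y_1>\cdots>y_k$ in $\gamma$ gives the production sequence
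\[
 \seq{(\gamma,L_{y_1}),(y_1,L_{y_2}),\ldots,(y_{k-1},L_{y_k})}.
\]
So the first assertion follows from Fact~\ref{fact:tree}. For each $y_0<\gamma$, the sequences $\seq{(\gamma,\{\gamma\}),(y_0,L_{y_1}),(y_1,L_{y_2}),\ldots}$ with $y_0>y_1>\cdots$ show that the tree above $\seq{(\gamma,\{\gamma\})}$ has order type at least $y_0$. This proves the second assertion.
\end{proof}

\section{Continuous deformations of arbitrary finite branching}\label{sec:fin}

\begin{lemma}\label{lem:witness}
Let $R$ be $n$-branching (finitely branching, resp.) and let $x\notin\op_R(M)$. Then some set $A\subseteq T\setminus M$ with at most $n$ (finitely many, resp.) elements meets every $M'$ with $x\in\op_R(M')$.
\end{lemma}
\begin{proof}
Choose one element of $v\setminus M$ for each $v$ with $R(x,v)$.
\end{proof}

Let $\M$ be an \textsc{fess}. Index both $\M$ and $\op_R[\M]$ by $Y=\M$, and let $r$ and $r'$ be the respective ranks. Proposition~\ref{prop:fe} and Lemmas~\ref{lem:rank} and~\ref{lem:witness} give
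\begin{equation}\label{eq:rec}
 r'(Z)\le\sup_{M\in Z}\Bigl(\Bigl(\sup_A\bigoplus_{t\in A}r'(Z\cap S_t)\Bigr)+1\Bigr).
\end{equation}
Here $A$ ranges over the finite subsets of $T\setminus M$, and we may require $\#A\le n$ if $R$ is $n$-branching.

Put $\beta^*=\beta$ for finite $\beta$, and $\beta^*=\beta+1$ for infinite $\beta$.

\begin{theorem}\label{thm:fin}
For every ordinal $\alpha>0$, we have $\Phi_\fin(\alpha)=\omega^{\alpha^*}+1$.
\end{theorem}
\begin{proof}
We first show, by induction on $\beta$, that $r(Z)\le\beta$ implies $r'(Z)<\omega^{\beta^*}$. If $\beta=0$, then $Z$ is empty. Otherwise, for $M\in Z$ put $\beta_M=\sup_{t\notin M}r(Z\cap S_t)$, which is less than $\beta$. By \eqref{eq:rec} and the induction hypothesis,
\begin{equation}\label{eq:step}
 r'(Z)\le\sup_{M\in Z}\bigl(\omega^{\beta_M^*}+1\bigr).
\end{equation}
The right-hand side is at most $\omega^{\zeta^*}+1$ if $\beta=\zeta+1$, and at most $\omega^\beta$ if $\beta$ is a limit. In both cases it is less than $\omega^{\beta^*}$, which completes the induction.

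Now apply \eqref{eq:step} to $Z=\M$, where $\dim\M\le\alpha$. By Lemma~\ref{lem:rank}~(2), every $\beta_M$ is at most $\alpha$. Hence $\dim\op_R[\M]\le r'(\M)\le\omega^{\alpha^*}+1$.

For the lower bound, put $Y_\beta=\omega^{\beta-1}$ for $0<\beta<\omega$, and $Y_\beta=\omega^\beta$ for infinite $\beta$. We construct $\cS_\beta\subseteq P(Y_\beta)$ such that $r(Y_\beta)\le\beta$ and every proper initial segment of $Y_\beta$ is a finite union of members of $\cS_\beta$. Take $\cS_1=\emptyset$.

The ordinal $Y_{\beta+1}$ consists of $\omega$ consecutive copies of $Y_\beta$. Let $\cS_{\beta+1}$ consist of these copies, together with the members of a copy of $\cS_\beta$ inside each. Then every member of $\cS_{\beta+1}$ has rank at most $\beta$, so $r(Y_{\beta+1})\le\beta+1$. The condition on initial segments is inherited.

For a limit $\beta$, let $\cS_\beta$ consist of the subsets of $\omega^\beta$ of the form
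\[
 S(e,\xi):=[0,\omega^e)\cup[\omega^e\cdot\xi,\ \omega^e\cdot(\xi+1))\qquad(e<\beta).
\]
The segment $[0,x)$ is a union of such sets, one for each term of $x$. For $e'\le e$, the intersection $S(e,\xi)\cap S(e',\xi')$ is $S(e',\xi')$ or $S(e',0)$. Give $S(e,\xi)$ the weight $2\cdot e$ if $\xi=0$, and $2\cdot e+1$ otherwise. The weight is strictly increasing with respect to inclusion, so by induction the rank of a member is at most its weight plus one. Each $y<\omega^\beta$ is below $\omega^{e_0}$ for some $e_0<\beta$. The members omitting $y$ have $e<e_0$, and thus have rank at most $2\cdot e_0<\beta$. Hence $r(Y_\beta)\le\beta$.

Finally, $\dim\M_{\cS_{\alpha+1}}\le\alpha$ by Lemma~\ref{lem:rank}~(2). Apply Lemma~\ref{lem:construct} to the limit ordinal $Y_{\alpha+1}=\omega^{\alpha^*}$.
\end{proof}

For comparison with \eqref{eq:akama}, we record the finite case. The upper bound is essentially \cite[Lemma~5]{FPST}, and the example is the extremal configuration of Bollob\'as~\cite{B}.

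\begin{proposition}\label{prop:finite}
For $d<\omega$, we have $\binom{n+d}{d}\le\Phi_n(d)\le1+n+\cdots+n^d$.
\end{proposition}
\begin{proof}
By \eqref{eq:rec} and induction, $r(Z)\le k$ implies $r'(Z)\le\sum_{i<k}n^i$. Since $r(\M)\le d+1$, the upper bound follows.

Let $\M$ consist of the $d$-element subsets of a set $T$ of size $n+d$. The elements of a production sequence are distinct and lie in its last set, so $\dim\M\le d$. On $X=\M\cup\{*\}$, let $R$ consist of $(*,\emptyset)$ and the pairs $(M,\{t\})$ with $t\in T\setminus M$. Then $\op_R(M)=X\setminus\{M\}$, so $\dim\op_R[\M]=\#\M$.
\end{proof}

\section{Canonical colorings of ordinals and trees}\label{sec:col}

A \emph{coloring} of a set of ordinals assigns a color $\chi(\xi,\eta)\in[n]$ to each pair $\xi>\eta$. A subset is \emph{max-homogeneous} if, on that subset, $\chi(\xi,\eta)$ depends only on $\xi$.

Let $E$ have the terms $\omega^{\varepsilon_1},\ldots,\omega^{\varepsilon_l}$, and put $\delta_k=\omega^{\omega^{\varepsilon_k}}$. Then $\omega^E=\delta_1\cdots\delta_l$. We identify each $\xi<\omega^E$ with its tuple of coordinates $(\xi_1,\ldots,\xi_l)$, where $\xi_k<\delta_k$. Two tuples are compared at the largest index where they differ.

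\begin{definition}[Word]
A \emph{word for $E$} is a sequence $w=c_1\cdots c_l$ in $[n]$. It defines the coloring $\chi_w(\xi,\eta):=c_k$ of $\omega^E$, where $k$ is the largest index with $\xi_k\ne\eta_k$.

Let $b_c(w)$ be the sum, in order, of the terms $\omega^{\varepsilon_k}$ with $c_k=c$, and put $\pi_c(w):=\omega^{b_c(w)}$. The \emph{cost} of the empty word is $1$. For $l\ge1$, the cost is
\[
 \kappa(w):=\kappa(w')+\pi_{c_l}(w),
\]
where $w'=c_1\cdots c_{l-1}$ is regarded as a word for $E^-$.
\end{definition}

Note that $E=b_1(w)\oplus\cdots\oplus b_n(w)$. In an ordinal sum of powers of $\omega$, a summand can be deleted if a larger one occurs later. Therefore:

\begin{fact}\label{fact:cost}
For a nonempty word $w$, the cost $\kappa(w)$ is the sum of the $\pi_c(w)$ over the colors $c$ occurring in $w$, in the order of their last occurrences. In particular, it is a limit ordinal.
\end{fact}

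\begin{definition}[Pattern]\label{def:pattern}
Let $\gamma>0$ have the terms $\omega^{E_1},\ldots,\omega^{E_m}$. Divide $\gamma$ into consecutive \emph{blocks} $B_1<\cdots<B_m$ of these order types.

A \emph{pattern} $P$ on $\gamma$ consists of a word $w_i$ for each $E_i$ and a coloring $d$ of $[m]$. It defines the coloring $\chi_P$ of $\gamma$ that is $\chi_{w_i}$ inside $B_i$, and is $d(i,j)$ between $B_i$ and $B_j$ for $i>j$.

The cost of a nonempty set $\{i_1<\cdots<i_q\}\subseteq[m]$ that is max-homogeneous for $d$ is
\[
 \kappa(w_{i_1})+\pi_{d(i_2,i_1)}(w_{i_2})+\cdots+\pi_{d(i_q,i_1)}(w_{i_q}).
\]
Let $\kappa(P)$ be the largest of these costs. Let $\mu_n(\gamma)$ be the minimum of $\kappa(P)$ over the finitely many patterns $P$ on $\gamma$.
\end{definition}

In particular, $\mu_n(\omega^E)$ is the least cost of a word for $E$.

\begin{lemma}\label{lem:maxhom}
The coloring $\chi_P$ has a max-homogeneous set of order type $\kappa(P)$.
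\end{lemma}
\begin{proof}
For a word $w$ for $E$, put
\[
 Q_c(w):=\{\xi<\omega^E\;;\;\xi_k=0\text{ whenever }c_k\ne c\}.
\]
This set has order type $\pi_c(w)$, and all its pairs have color $c$. Put $H(w)=\{0\}$ for the empty word, and otherwise
\[
 H(w):=H(w')\cup\{\xi\in Q_{c_l}(w)\;;\;\xi_l\ne0\}.
\]
The second part lies above the first. It is a nonempty final segment of $Q_{c_l}(w)$, so its order type is $\pi_{c_l}(w)$. Each of its elements has color $c_l$ with every smaller element of $H(w)$. By induction, $H(w)$ is max-homogeneous of order type $\kappa(w)$.

Now take $\{i_1<\cdots<i_q\}$ of cost $\kappa(P)$. The union of $H(w_{i_1})$, placed in $B_{i_1}$, and the sets $Q_{d(i_k,i_1)}(w_{i_k})$, placed in $B_{i_k}$ for $k\ge2$, is as required.
\end{proof}

Next we show that every colored tree contains a pattern. Let $F$ be a tree of sequences from a set $U$, and fix $\theta:U\times U\to[n]$. A \emph{copy} in $F$ of a coloring $\chi$ of $\gamma$ is a map $\varphi:\Dec(\gamma)\to F$ that preserves lengths and initial segments, and satisfies
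\[
 \varphi\seq{\xi^1,\ldots,\xi^k}=\seq{u_1,\ldots,u_k}
 \ \Longrightarrow\ \theta(u_i,u_j)=\chi(\xi^i,\xi^j)\quad(i<j).
\]
In this situation we say that $u_i$ \emph{represents} $\xi^i$.

A copy restricts to a copy of the coloring induced on any subset of $\gamma$. Copies can also be \emph{glued}: if $\gamma$ is a limit and $F$ contains copies of the restrictions of $\chi$ to cofinally many $\gamma'<\gamma$, then it contains a copy of $\chi$. One chooses which copy to use according to the first entry $\xi^1$.

For $\gamma=\omega^E$, the following lemma is a form of the theorem of Causey-Doebele~\cite[Theorem~1.2]{CD}. We need all $\gamma$, and we include a complete proof.

\begin{lemma}\label{lem:canon}
If $F$ is hereditary and $0<\gamma\le|F|<\infty$, then $F$ contains a copy of $\chi_P$ for some pattern $P$ on $\gamma$.
\end{lemma}
\begin{proof}
Call $E$ \emph{good} if the lemma holds for $\gamma=\omega^E$.

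\emph{Step 1.} Suppose that $\gamma$ has the terms $\omega^{E_1},\ldots,\omega^{E_m}$ with all $E_i$ good. We prove the lemma for $\gamma$ with the following addition. Given a function $g$ from $U$ to a finite set, the copy can be chosen so that $g$ takes a single value $g_i$ on all representatives of elements of $B_i$.

We use induction on $m$. The case $m=0$, with the empty pattern, is trivial. For $m\ge1$, put $G=\{s\in F\;;\;|F_s|\ge\gamma^-\}$. By Fact~\ref{fact:tree}, $|G|\ge\omega^{E_m}$.

Consider the finitely many tuples $D=(P',g_1,\ldots,g_m,d_1,\ldots,d_{m-1})$, where $P'$ is a pattern on $\gamma^-$, the $g_i$ are values of $g$, and the $d_i$ are colors. Let $G^D$ be the set of $s\in F$ with these two properties:
\begin{itemize}
\item $g(u)=g_m$ for every entry $u$ of $s$.
\item $F_s$ contains a copy $\varphi_s$ of $\chi_{P'}$ such that, for $i<m$, every representative $u'$ of an element of $B_i$ satisfies $g(u')=g_i$, and $\theta(u,u')=d_i$ for all entries $u$ of $s$.
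\end{itemize}
If $s'$ is a subsequence of $s$, then $F_s\subseteq F_{s'}$. So each nonempty $G^D$ is a hereditary tree.

For $s=\seq{u_1,\ldots,u_k}\in G$, apply the induction hypothesis to the hereditary tree $F_s$ and the function
\[
 u'\mapsto\bigl(g(u'),\theta(u_1,u'),\ldots,\theta(u_k,u')\bigr).
\]
The resulting copy associates a tuple $D$ with each entry of $s$, and the entries with the same tuple $D$ form a member of $G^D$. By Lemma~\ref{lem:shuffle}, $|G^D|\ge\omega^{E_m}$ for some $D$. Since $E_m$ is good, this $G^D$ contains a copy $\varphi$ of $\chi_w$ for some word $w$ for $E_m$.

A decreasing sequence in $\gamma$ is a sequence $z$ in $B_m$ followed by a sequence $z'$ in $\gamma^-$. Send it to $\varphi(z)$ followed by $\varphi_{\varphi(z)}(z')$. This is a copy of the required kind, for the pattern that extends $P'$ by $w_m=w$ and $d(m,i)=d_i$.

\emph{Step 2.} We show by induction that every $E$ is good. The case $E=0$ is clear.

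Let $E=e+1$ and $1\le k<\omega$. Apply Step~1 to $\omega^e\cdot m$ for a large $m$. By the pigeonhole principle and the finite Ramsey theorem, there are $k$ blocks with a common word $w$ and a common color $c$ between them. They give a copy of the restriction of $\chi_{wc}$ to $\omega^e\cdot k$. Some pair $(w,c)$ occurs for infinitely many $k$, and gluing gives a copy of $\chi_{wc}$.

Let $E$ be a limit with last term $\omega^\varepsilon$. For $\zeta<\varepsilon$ and $1\le k<\omega$, the ordinal $E^-+\omega^\zeta\cdot nk$ is good. So $F$ contains a copy of the coloring given by a word $w$ for $E^-$ followed by $nk$ further letters. Some $k$ of these letters are the same color $c$. Set the coordinates of the other $nk-k$ letters to zero. This gives a copy of the restriction of $\chi_{wc}$ to $\omega^{E^-+\omega^\zeta\cdot k}$, where $wc$ is regarded as a word for $E$. These ordinals are cofinal in $\omega^E$, and there are finitely many pairs $(w,c)$. Hence one pair occurs cofinally, and we glue again.
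\end{proof}

\section{The order types under bounded nondeterminism}\label{sec:main}

We first show that an image of order type $\gamma$ requires a system of order type about $\mu_n(\gamma)$.

\begin{lemma}\label{lem:upper}
Let $\M$ be an \textsc{fess}, let $R$ be $n$-branching, and let $\gamma$ be a limit ordinal. If $\dim\op_R[\M]\ge\gamma$, then $\mu_n(\gamma)\le\dim\M+1$.
\end{lemma}
\begin{proof}
Index both systems by $\M$, and let $F$ be the tree of semi-ladders of $\op_R[\M]$. Its entries are pairs $u=(M,x)$ with $x\notin\op_R(M)$. It is well-founded by Proposition~\ref{prop:fe}. Lemma~\ref{lem:rank} gives $|F|+1\ge\gamma$, so $|F|\ge\gamma$.

For each $u=(M,x)$, list the set $A$ of Lemma~\ref{lem:witness} as $t_1(u),\ldots,t_n(u)$. If necessary, pad the list with a new element of $T$ that lies in no member of $\M$. For $u'=(M',x')$, let $\theta(u,u')$ be the least $c$ with $t_c(u)\in M'$, or $1$ if there is none. Such a $c$ exists whenever $u$ precedes $u'$ in a member of $F$.

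By Lemma~\ref{lem:canon}, $F$ contains a copy $\varphi$ of some $\chi_P$. Let $H$ be the set given by Lemma~\ref{lem:maxhom}. For $\xi\in H$, let $c(\xi)$ be the color between $\xi$ and the smaller elements of $H$, chosen arbitrarily for $\xi=\min H$.

Suppose that $\xi^1>\cdots>\xi^k$ lie in $H$, and that $\varphi$ sends this sequence to $\seq{u_1,\ldots,u_k}$ with $u_i=(M_i,x_i)$. Then $t_{c(\xi^i)}(u_i)$ lies outside $M_i$, and inside $M_j$ for every $j>i$. So the pairs $(M_i,t_{c(\xi^i)}(u_i))$ form a semi-ladder of $\M$. This assignment preserves proper extension. By Fact~\ref{fact:tree} and Lemma~\ref{lem:rank},
\[
 \mu_n(\gamma)\le\kappa(P)\le h(\M)\le\dim\M+1.\qedhere
\]
\end{proof}

For the converse, we turn a pattern $P$ on $\gamma$ into a set system. Put
\[
 N_c(\xi):=\{\eta<\xi\;;\;\chi_P(\xi,\eta)=c\},\qquad
 \cS_P:=\{N_c(\xi)\;;\;\xi<\gamma,\ c\in[n]\}.
\]
Then $[0,\xi)=N_1(\xi)\cup\cdots\cup N_n(\xi)$. Also $\emptyset\in\cS_P$ and $\gamma\notin\cS_P$. In the next two lemmas, $h$ is taken with respect to $\cS_P$.

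\begin{lemma}\label{lem:one}
Let $\gamma=\omega^E$, and let $P$ consist of the word $w=c_1\cdots c_l$.
\begin{enumerate}
\item For each $c$, the family $\{N_c(\xi)\;;\;\xi<\gamma\}$ is closed under binary intersections. It admits a function $p_c$ into $\pi_c(w)$ that is strictly increasing with respect to inclusion.
\item $h(\gamma)\le\kappa(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\bar\xi\in Q_c(w)$ be obtained from $\xi$ by setting the coordinates of colors other than $c$ to zero. We claim that, if $N_c(\xi)\not\subseteq N_c(\xi')$, then
\[
 N_c(\xi)\cap N_c(\xi')=N_c(\zeta)\quad\text{for some $\zeta$ with }\bar\zeta<\bar\xi.
\]
Let $k$ be the largest index with $\xi_k\ne\xi'_k$. Among the $\eta$ that differ from $\xi$ at an index above $k$, the sets $N_c(\xi)$ and $N_c(\xi')$ have the same elements. Call this common part $C$.

Suppose that $c_k=c$. Then the set belonging to the smaller of $\xi,\xi'$ is included in the set belonging to the larger. Hence $\xi'<\xi$, and $\zeta=\xi'$ works.

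Suppose that $c_k\ne c$. The elements of $N_c(\xi)\setminus C$ have $k$-th coordinate $\xi_k$, and those of $N_c(\xi')\setminus C$ have $k$-th coordinate $\xi'_k$. So the intersection is $C$. It equals $N_c(\zeta)$, where $\zeta$ is $\xi$ with the coordinates up to $k$ set to zero. Since $C\ne N_c(\xi)$, some coordinate of $\xi$ of color $c$ below $k$ is nonzero. Thus $\bar\zeta<\bar\xi$, and the claim holds.

Let $p_c(Z)$ be the least position in $Q_c(w)$ of an element $\bar\xi$ with $N_c(\xi)=Z$. By the claim, $p_c$ is strictly increasing.

(2) We use induction on $l$. If $l=0$, then $h(\gamma)=1$. Otherwise put $c=c_l$, and call the sets obtained by fixing the last coordinate \emph{slices}. The trace of a member of $\cS_P$ on a slice is either the whole slice or a member of the family belonging to $w'$. So $h(Z)\le\kappa(w')$ for every subset $Z$ of a slice.

For $c'\ne c$, each $N_{c'}(\xi)$ lies in a slice. Hence (1) and induction on $p_c(Z)$ give
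\[
 h(Z)\le\kappa(w')+1+p_c(Z)\qquad\text{for }Z=N_c(\xi).
\]
Therefore $h(\gamma)\le\kappa(w')+1+\pi_c(w)$. This is $\kappa(w)$, because $\pi_c(w)$ is infinite.
\end{proof}

\begin{lemma}\label{lem:many}
For every pattern $P$ on $\gamma$, we have $h(\gamma)<\kappa(P)+\omega$.
\end{lemma}
\begin{proof}
For $J\subseteq[m]$, put $B_J=\bigcup_{j\in J}B_j$. Let $\kappa(J)$ be the largest cost of a nonempty max-homogeneous subset of $J$, with $\kappa(\emptyset)=0$. We prove $h(B_J)<\kappa(J)+\omega$ by induction on $\#J$. The empty case is trivial.

If $\xi\notin B_i$, then $N_c(\xi)$ includes $B_i$ or is disjoint from it. So Lemma~\ref{lem:one} gives $h(B_i)\le\kappa(w_i)$.

There are finitely many pairs $(i,c)$. It therefore suffices to find, for each pair, one ordinal below $\kappa(J)+\omega$ that bounds $h(B_J\cap N_c(\xi))$ for all $\xi\in B_i$ with $B_J\not\subseteq N_c(\xi)$. Put
\[
 K=\{j\in J\;;\;j<i,\ d(i,j)=c\}.
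\]
If $i\notin J$, the intersection is $B_K$ with $K\subsetneq J$, and the induction hypothesis applies. If $i\in J$ and $K=\emptyset$, the intersection lies in $B_i$, and $\kappa(w_i)\le\kappa(J)$ is a bound.

Assume now that $i\in J$ and $K\ne\emptyset$. We claim that, for $L\subseteq K$ and $Z=N_c(\xi)\cap B_i$ with $\xi\in B_i$,
\begin{equation}\label{eq:many}
 h(B_L\cup Z)\le\max\bigl\{h(Z),\ h(B_K)+1+p_c(Z)\bigr\}+\#L,
\end{equation}
where $p_c$ belongs to the word $w_i$. We use induction on $(\#L,p_c(Z))$, ordered lexicographically. The case $L=\emptyset$ is trivial. Otherwise, intersect $B_L\cup Z$ with a set $S=N_{c'}(\xi')$ that does not include it. There are four cases.
\begin{itemize}
\item If $\xi'\notin B_i$ and $S\cap B_i=\emptyset$, the intersection lies in $B_K$.
\item If $\xi'\notin B_i$ and $S\supseteq B_i$, then $\xi'$ lies above $B_i$. The intersection is $B_{L'}\cup Z$ for some $L'\subsetneq L$.
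\item If $\xi'\in B_i$ and $c'\ne c$, then $S$ misses $B_K$. The intersection lies in $Z$.
\item If $\xi'\in B_i$ and $c'=c$, the intersection is $B_L\cup Z'$ with $Z'=Z\cap S\subsetneq Z$. Here $h(Z')<h(Z)$. By Lemma~\ref{lem:one}~(1), $Z'$ has the same form as $Z$, and $p_c(Z')<p_c(Z)$.
\end{itemize}
In each case the value of $h$ on the intersection is strictly less than the right-hand side of \eqref{eq:many}. This proves the claim.

Taking $L=K$ gives the bound
\[
 \max\bigl\{\kappa(w_i),\ h(B_K)+1+\pi_c(w_i)\bigr\}+m.
\]
We have $\kappa(w_i)\le\kappa(J)$, and $h(B_K)<\kappa(K)+\omega$ by induction. Adding $i$ to a max-homogeneous subset of $K$ of cost $\kappa(K)$ shows that $\kappa(K)+\pi_c(w_i)\le\kappa(J)$. Since $\pi_c(w_i)$ is either $1$ or infinite, the bound is less than $\kappa(J)+\omega$.
\end{proof}

We can now answer Question~\ref{q2}.

\begin{theorem}\label{thm:criterion}
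For a limit ordinal $\lambda$ and an ordinal $\gamma>0$, the following are equivalent:
\begin{enumerate}
\item $\dim\M<\lambda$ implies $\dim\op_R[\M]<\gamma$, for every set system $\M$ and every $n$-branching $R$.
\item $\lambda\le\mu_n(\gamma)$.
\end{enumerate}
Consequently $\Psi_n(\lambda)=\min\{\gamma>0\;;\;\mu_n(\gamma)\ge\lambda\}$.
\end{theorem}
\begin{proof}
Suppose that (2) fails, and take a pattern $P$ on $\gamma$ with $\kappa(P)<\lambda$. Lemmas~\ref{lem:rank}~(2) and~\ref{lem:many} give $\dim\M_{\cS_P}<\kappa(P)+\omega\le\lambda$. By Lemma~\ref{lem:construct}, (1) fails.

Suppose that (2) holds. Patterns on finite ordinals have finite cost, so $\gamma=\gamma_0+k$ with $\gamma_0$ a limit and $k<\omega$. Appending $k$ one-element blocks to a pattern increases its cost by at most $k$. Hence $\lambda\le\mu_n(\gamma_0)+k$, and so $\lambda\le\mu_n(\gamma_0)$. If $\dim\M<\lambda$, then $\dim\M+1<\mu_n(\gamma_0)$. Lemma~\ref{lem:upper} gives $\dim\op_R[\M]<\gamma_0\le\gamma$.
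\end{proof}

For Question~\ref{q1}, it remains to optimize over words.

\begin{lemma}\label{lem:opt}
For an infinite ordinal $\alpha$, the ordinal $e_n(\alpha)$ of \eqref{eq:e} is the largest $E$ that has a word of cost at most $\alpha$.
\end{lemma}
\begin{proof}
Let $j$ attain the maximum in \eqref{eq:e}. Then $e_n(\alpha)$ is the natural sum of the $n$ ordinals $a_1,\ldots,a_j,a_j^-,\ldots,a_j^-$. Color each term by the position of its summand in this list. Among the terms equal to the last term of $a_j$, place one of color $j$ last. In the resulting word $w$, no color greater than $j$ occurs after the last occurrence of $j$. In Fact~\ref{fact:cost}, the contributions $\omega^{a_j^-}$ of these colors are therefore absorbed by $\omega^{a_j}$. So $\kappa(w)$ is a sum of $\omega^{a_1},\ldots,\omega^{a_j}$ in some order, and $\kappa(w)\le\alpha$.

Conversely, let $w$ be a word for $E>0$ with $\kappa(w)\le\alpha$. By Fact~\ref{fact:cost}, we can write
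\[
 \kappa(w)=\omega^{b_1}+\cdots+\omega^{b_m},\qquad E=b_1\oplus\cdots\oplus b_m,\qquad m\le n,
\]
where the $b_i$ are positive and their last terms are nonincreasing in $i$. Call the entry $b_i$ a \emph{survivor} if no later entry is larger. The survivors $s_1\ge\cdots\ge s_q$ are the exponents of the terms of $\kappa(w)$. Any other entry is smaller than the next survivor $s_k$, so it is at most $s_k^-$ by Fact~\ref{fact:ord}~(1).

Since $\kappa(w)\le\alpha$, one of the following holds.
\begin{enumerate}
\item[(a)] $q\le p$, and $s_k=a_k$ for all $k\le q$. In this case put $j=q$.
\item[(b)] For some $j\le\min(p,q)$, we have $s_k=a_k$ for $k<j$, and $s_j<a_j$.
\end{enumerate}
Put $b=\max_{k\le j}a_k^-$. In both cases,
\[
 E\le a_1\oplus\cdots\oplus a_j\oplus(b\otimes(n-j)).
\]
In case (a), this holds because every nonsurvivor is at most $b$. In case (b), the same bound applies to the nonsurvivors before the $(j-1)$-st survivor. The $u\ge1$ entries after that survivor (all entries, if $j=1$) are at most $s_j<a_j$. By Fact~\ref{fact:ord}~(3), their natural sum is less than $a_j\oplus(b\otimes(u-1))$, and the inequality follows.

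Let $k\le j$ be the largest index with $a_k^-=b$. For $k<i\le j$, we have $a_i\le a_k$ and $a_i^-<a_k^-$, so $a_i\le a_k^-$ by Fact~\ref{fact:ord}~(2). Hence
\[
 E\le a_1\oplus\cdots\oplus a_k\oplus(a_k^-\otimes(n-k))\le e_n(\alpha).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exponent}
For every $n\ge1$ and every infinite ordinal $\alpha$,
\[
 \omega^{e_n(\alpha)}\le\Phi_n(\alpha)<\omega^{e_n(\alpha)+1}.
\]
\end{theorem}
\begin{proof}
Put $e=e_n(\alpha)$. By Lemma~\ref{lem:opt}, some pattern $P$ on $\omega^e$ has cost at most $\alpha$. Lemmas~\ref{lem:rank}~(2) and~\ref{lem:one}~(2) give $\dim\M_{\cS_P}\le\alpha$. Lemma~\ref{lem:construct} then gives the lower bound.

Suppose that $\dim\M\le\alpha$ and $\dim\op_R[\M]\ge\omega^{e+1}$ for an $n$-branching $R$. By Lemma~\ref{lem:upper}, some word for $e+1$ has cost at most $\alpha+1$. This cost is a limit ordinal, so it is at most $\alpha$, contrary to Lemma~\ref{lem:opt}. Since the supremum $\Phi_n(\alpha)$ is attained, the upper bound follows.
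\end{proof}

For example, if $1\le a<\omega$, $k\ge1$ and $\omega^a\cdot k\le\alpha<\omega^a\cdot(k+1)$, then $e_n(\alpha)=n(a-1)+\min(k,n)$.

Theorem~\ref{thm:criterion} also determines leading coefficients. Let $W_n(q)$ be the least $m$ such that every coloring of $[m]$ has a max-homogeneous subset of size $q$. Thus $W_n(1)=1$, $W_n(2)=2$ and $W_n(3)=n+2$.

\begin{corollary}\label{cor:exact}
For every ordinal $a>0$ and every integer $k\ge1$,
\[
 \Psi_n(\omega^a\cdot k)=
 \begin{cases}
 \omega^{(a\otimes k)\oplus(a^-\otimes(n-k))}&(k\le n),\\
 \omega^{a\otimes n}\cdot W_n(k-n+1)&(k\ge n).
 \end{cases}
\]
\end{corollary}
\begin{proof}
Put $\lambda=\omega^a\cdot k$ and $k'=\min(k,n)$. Put $E=(a\otimes k')\oplus(a^-\otimes(n-k'))$ and $W=W_n(k-k'+1)$. By Theorem~\ref{thm:criterion}, it suffices to show that $\mu_n(\omega^E\cdot W)\ge\lambda$, and that $\mu_n(\gamma)<\lambda$ for cofinally many $\gamma<\omega^E\cdot W$.

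For the first inequality, suppose that $k\le n$, so that $W=1$. For an infinite $\alpha<\lambda$, each candidate in \eqref{eq:e} is a natural sum of $n$ ordinals at most $a$, of which at least $n-k+1$ are less than $a$. So $e_n(\alpha)<E$ by Fact~\ref{fact:ord}~(3). By Lemma~\ref{lem:opt}, every word for $E$ has cost at least $\lambda$.

Suppose instead that $k>n$ and that a pattern on $\omega^E\cdot W$ has cost less than $\lambda$. Then each of its words $w$ has $b_c(w)\le a$ for all $c$. Since $E=a\otimes n$, we get $b_c(w)=a$ for all $c$, and $\kappa(w)=\omega^a\cdot n$. A max-homogeneous set of $k-n+1$ blocks then has cost $\omega^a\cdot k$, a contradiction.

For the second inequality, let $a^-\le a'<a$, and put
\[
 E'=(a\otimes(k'-1))\oplus(a^-\otimes(n-k'))\oplus a'.
\]
As $a'$ and $1\le j<\omega$ vary, the ordinals $\gamma=\omega^E\cdot(W-1)+\omega^{E'}\cdot j$ are cofinal in $\omega^E\cdot W$. Give each of the last $j$ blocks of $\gamma$ a word $\tilde w$ with
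\[
 b_c(\tilde w)=a\quad(c<k'),\qquad b_c(\tilde w)=a^-\quad(k'\le c<n),\qquad b_n(\tilde w)=a'.
\]
Then $\kappa(\tilde w)<\omega^a\cdot k'$. Give color $n$ to every pair of blocks whose larger member is among these $j$ blocks.

If $W>1$, then $k>n$. In that case, give each of the first $W-1$ blocks a word with all $b_c=a$, and color their pairs so that there is no max-homogeneous set of size $k-n+1$.

A max-homogeneous set that meets the first $W-1$ blocks has cost at most $\omega^a\cdot(k-1)+\omega^{a'}\cdot j$. Any other has cost at most $\kappa(\tilde w)+\omega^{a'}\cdot j$. Both ordinals are less than $\lambda$.
\end{proof}

For instance, $\Psi_2(\omega\cdot2)=\omega^2$, $\Psi_2(\omega\cdot3)=\omega^2\cdot2$ and $\Psi_2(\omega\cdot4)=\omega^2\cdot4$.

\begin{corollary}
Let $\lambda$ be a limit ordinal and let $n\ge2$. The set systems of order type less than $\lambda$ are closed under $n$-branching deformations if and only if $\lambda=\omega^{\omega^\xi}$ for some $\xi$. They are closed under all finitely branching deformations if and only if $\lambda=\omega^\lambda$.
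\end{corollary}
\begin{proof}
By Theorem~\ref{thm:criterion}, the first closure property says that $\mu_n(\lambda)\ge\lambda$. If $\lambda$ has $m\ge2$ terms, use color $1$ inside the blocks and color $2$ between them. The cost is at most $\omega^{E_1}+m<\lambda$. If $\lambda=\omega^E$ and $E$ has at least two terms, the cost of the word $1\cdots12$ is a sum of two powers of $\omega$ below $\lambda$. If $E$ has exactly one term, every word has cost $\lambda$.

By Theorem~\ref{thm:fin}, the second closure property says that $\omega^{\alpha^*}+1<\lambda$ whenever $0<\alpha<\lambda$. This is equivalent to $\omega^\lambda=\lambda$.
\end{proof}

For $n\ge2$, we have not determined the exact value of $\Phi_n(\alpha)$ at an individual $\alpha$. Doing so would require removing the finite summand in Lemma~\ref{lem:many}, and for finite $\alpha$ it would mean closing the gap in Proposition~\ref{prop:finite}.

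\end{document}
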